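\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\F{\mathbb F}\def\L{\mathbb L}\def\M{\mathbb M}
\def\N{\mathbb N}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Ac{\mathcal A}\def\Ec{\mathcal E}\def\Fc{\mathcal F}
\def\Kc{\mathcal K}\def\Mc{\mathcal M}\def\Nc{\mathcal N}
\def\dd{\mathrm d}\def\ee{\mathrm e}\def\ii{\mathrm i}
\def\hh{\mathfrak h}\def\one{\mathbf 1}
\def\JA{J_{\rm A}}\def\JP{J_{\rm P}}\def\VA{V_{\rm A}}\def\VP{V_{\rm P}}

\title{Forcing contracts for the control of drift, volatility and jumps}
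\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite-horizon principal--agent problem in which the agent controls the three differential characteristics of a semimartingale output, and may select any weak solution. Chiusolo, Hubert, Possama\"i and Touzi (2026) \cite{CHPT} reduced this problem to stochastic control when the output is continuous, its coefficients are bounded, its drift lies in the range of the volatility, and payments are unconstrained. We remove these four restrictions. For Borel data with bounded discount rate and integrable cost, we show that every best response satisfies a pointwise incentive constraint. Conversely, every solution of the resulting controlled system is implemented by a forcing contract, under one condition on the L\'evy measures. This condition holds for any family of finite L\'evy measures, dominated or not, and for compact families of tempered stable measures with controlled index. A counter-example shows that it cannot be dropped. Pointwise bounds on the payment, such as limited liability, become constraints in the control problem.
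\end{abstract}

\section{Introduction}

A principal (she) who does not see the effort of her agent (he) must base his pay on the output $X$ alone. The continuous-time theory of this problem starts with Holmstr\"om and Milgrom (1987) \cite{HM}. Its main tool is due to Sannikov (2008) \cite{San}: once the agent's continuation utility is taken as a state variable, the choice of a contract becomes a stochastic control problem. Cvitani\'c, Possama\"i and Touzi (2018) \cite{CPT} brought volatility control into this programme by means of second-order backward SDEs (2BSDEs). Chiusolo and Hubert \cite{CH} found that their reduction needs a duality assumption, and introduced an auxiliary problem in which the principal dictates the volatility. Chiusolo, Hubert, Possama\"i and Touzi (2026) \cite[Theorem 3.7]{CHPT} then removed the duality assumption by enlarging the class of contracts.

\medskip
Less is known when $X$ jumps. Capponi and Frei (2015) \cite{CF} solve a model of accident prevention. Hern\'andez-Santib\'a\~nez \cite{HS} proves a general reduction, for several agents, when efforts act through equivalent changes of measure and martingale representation holds. Ekren and Nadtochiy \cite{EN} dispense with martingale representation in discrete time, for dominated transition laws. These reductions do not cover an agent who picks the size of a jump from a continuum, or who changes the activity of the small jumps. Possama\"i, Rodrigues and Saplaouras \cite{PRS} construct 2BSDEs for such non-dominated models, but their jump integrand depends on the law. Their introduction leaves open whether contracts can be treated without aggregating it. As for the other restrictions of \cite{CHPT}, the range condition on the drift is described as crucial in \cite{CPT}, and degenerate systems are approached in \cite{HRT} through necessary conditions and sufficient conditions for the agent's problem. Constraints on the payment are studied under drift control in \cite{KP}, and for a specific model in \cite{BDV}.

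\medskip
This paper proves the reduction for non-dominated models with jumps, without 2BSDEs. We assume Borel coefficients, a bounded discount rate and an integrable cost. As in \cite{CPT}, the agent may choose any weak solution. Our contributions are the following.

\medskip
$(i)$ \textbf{What can be implemented.} We call two actions equivalent when they have the same diffusion matrix, L\'evy measures at finite Hellinger distance, and drifts compatible with Girsanov's theorem. Along any best response, the action maximises a Hamiltonian over its own equivalence class. Under Assumption \ref{ass} on the L\'evy measures, a forcing contract deters all the other actions. This characterises exactly the outcomes that can be implemented above a given minimal payment (Theorem \ref{thm:impl}).

\medskip
$(ii)$ \textbf{Reduction to stochastic control.} Under the same assumption, the principal's value is that of a control problem with state $(X,Y)$, where $Y$ is the continuation utility (Theorem \ref{thm:value}). This holds with pointwise bounds on the payment. It also holds for the unconstrained class of \cite{CHPT}, under a uniform moment bound on the cost. In the latter case, the principal gains nothing from dictating the equivalence class.

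\medskip
$(iii)$ \textbf{Scope of the assumption.} It is automatic for continuous outputs and for finite L\'evy measures. It also holds for uniformly stable-like small jumps whose index and spectral measure are controlled (Proposition \ref{prop:ass}). In the diffusion model with Borel data, we recover \cite[Theorem 3.7]{CHPT} without several of its hypotheses (Corollary \ref{cor:psi}).

\medskip
$(iv)$ \textbf{Counter-examples.} The contracts of \cite{CHPT} can be suboptimal when the range condition fails. An action can be implementable against any countable set of deviations, and yet not against all of them together. Finally, the characterisation in $(i)$ is false without Assumption \ref{ass}.

\medskip
The main idea is that the continuation utility need only be constructed under the recommended law. The contract pays it on a Borel set of full recommended probability, which we call an \emph{audit}, and pays the minimum elsewhere. One audit can be chosen so that, under every deviation, this process has the right dynamics for as long as the audit may still be passed.

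Several ingredients are borrowed. Forcing observable characteristics comes from \cite{CH,CHPT}. Taking the whole post-jump value function as a control parallels the discrete-time method of \cite{EN}. Punishing with the worst continuation is classical in repeated games \cite{Abreu}. Orthogonal martingales are eliminated by the perturbation argument of Jacod and Yor \cite{JY}, in the spirit of the saturation property used by Nutz \cite{Nutz15}.

\medskip
Section \ref{sec:model} sets up the model and recalls the result of \cite{CHPT}. Section \ref{sec:main} states and proves the main theorems. Section \ref{sec:cases} treats specific models, and Section \ref{sec:ex} gives the counter-examples. Three measurability lemmas are proved in the appendix.

\medskip
{\footnotesize\textbf{Notations.} $\Omega$ is the space of c\`adl\`ag paths from $[0,T]$ to $\R^d$, $X$ the canonical process, $\F$ its raw filtration, and $\F^\P$ the usual augmentation under a law $\P$. Stochastic calculus under $\P$ refers to $\F^\P$ and follows \cite{JS}. `Predictable' refers to $\F$ unless stated otherwise; $\F^\P$-predictable processes and times have $\F$-predictable versions. For $t>0$, the path $x\oplus_te$ equals $x$ on $[0,t)$ and $x(t-)+e$ on $[t,T]$. A function of $(t,x)\in(0,T]\times\Omega$, and possibly of other variables, is predictable if and only if it is Borel and depends on $x$ only through $x\oplus_t0$. If `Borel' is weakened to `universally measurable', we call it \emph{universally predictable}. A function $f$ is upper semi-analytic (u.s.a.) if all the sets $\{f>r\}$ are analytic. We write $\pi$ for the jump measure of $X$, $\chi(e):=e\one_{\{|e|\le1\}}$, $\nu(f):=\int f\dd\nu$, $f*\nu:=\int_0^\cdot\nu_s(f_s)\dd s$, and $H\bullet X:=\int_0^\cdot H_s\cdot\dd X_s$. We set $f^\flat:=f\one_{\{|f|\le1\}}$ and $f^\sharp:=f\one_{\{|f|>1\}}$. The pseudo-inverse of a matrix $a$ is $a^\dagger$. By convention, $\infty-\infty=\sup\emptyset=-\infty$.\par}

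\section{Model and previous results}\label{sec:model}

\subsection{General framework}

Actions belong to a Borel subset $B$ of a Polish space. The data are predictable functions of $(t,x,b)$: a drift $\mu\in\R^d$, a symmetric positive semi-definite matrix $a$, a L\'evy measure $\nu$ on $\R^d\setminus\{0\}$, a cost $c\in\R$, and a discount rate $k$ with $|k|\le\bar k$.

\begin{definition}
A \emph{response} from $(t,x)$ is a pair $\M=(\P,\beta)$, where $\P$ is a law on $\Omega$ and $\beta$ a predictable $B$-valued process, with the following properties. Almost surely, $X=x$ on $[0,t]$ and $A^t_T<\infty$, where
\[
A^t_s:=\int_t^s\big(|\mu_r|+|a_r|+\nu_r(1\wedge|e|^2)\big)(X,\beta_r)\,\dd r .
\]
Moreover, $X$ is a semimartingale on $[t,T]$ with differential characteristics $(\mu,a,\nu)_s(X,\beta_s)$ relative to $\chi$.
\end{definition}

Let $\Mc(t,x)$ be the set of these responses, and $\Mc:=\Mc(0,x_0)$ for a fixed initial value $x_0$. Given a response, $\mu,a,\nu,c,k$ stand for the coefficients evaluated along $(X,\beta)$. For $\M\in\Mc$ we thus have
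\begin{equation}\label{eq:X}
X=x_0+\int_0^\cdot\mu_s\dd s+X^c+\chi*(\pi-\nu)+(e-\chi)*\pi,\qquad\langle X^c\rangle=\int_0^\cdot a_s\dd s .
\end{equation}
We assume throughout that $\Mc\ne\emptyset$ and that $\E^\P[\int_0^T|c_s|\dd s]<\infty$ for every $\M\in\Mc$.

\medskip
Payments are measured in the agent's utility, so our $\xi$ is the variable $U(\xi)$ of \cite{CHPT}. Let $\L^1$ be the set of Borel maps $\xi:\Omega\to[-\infty,\infty]$ that are integrable under every response in $\Mc$. Let $\L^{1+}$ be the subset of those with $\sup_\Mc\E^\P[|\xi|^p]<\infty$ for some $p>1$. Infinite values have probability zero under every such response, so they affect neither party. With $\Kc_{t,s}:=\exp(-\int_t^sk_r\dd r)$ and $\Kc_s:=\Kc_{0,s}$, set
\[
\Phi_t(\xi):=\Kc_{t,T}\,\xi-\int_t^T\Kc_{t,s}c_s\dd s,\qquad v^\xi_t(x):=\sup_{\M\in\Mc(t,x)}\E^\P[\Phi_t(\xi)] .
\]
The agent maximises $\JA(\xi,\M):=\E^\P[\Phi_0(\xi)]$ over $\Mc$. His value is $\VA(\xi)$, and his set of best responses is $\Mc^\star(\xi)$. Given a reservation utility $R_{\rm A}$ and a class $\Xi\subset\L^1$, the principal's value is
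\[
\VP(\Xi):=\sup\big\{\JP(\xi,\M):\xi\in\Xi,\ \VA(\xi)\ge R_{\rm A},\ \M\in\Mc^\star(\xi)\big\}.
\]
Her criterion may be that of \cite{CHPT}, namely $\JP(\xi,\M)=\E^\P[\Kc^{\rm P}_TU_{\rm P}(X,\xi)-\int_0^T\Kc^{\rm P}_sc^{\rm P}_s\dd s]$. We only use that $\JP(\xi,\M)$ does not change when $\xi$ is modified on a $\P$-null set. When working with $\L^{1+}$, we also require
\begin{equation}\label{eq:cost}
\sup_{\M\in\Mc}\E^\P\bigg[\Big(\int_0^T|c_s|\dd s\Big)^p\bigg]<\infty\quad\text{for some }p>1 .
\end{equation}

\subsection{Previous results}\label{ss:prev}

In \cite{CHPT}, $\nu=0$, $a=\sigma\sigma^\top$ and $\mu=\sigma\lambda$ with $\sigma$ and $\lambda$ bounded, \eqref{eq:cost} holds, and $\Xi=\L^{1+}$. We extend their coefficients by zero once the path has jumped. Let $\widehat\sigma^2$ be the density of $[X]$, and for attainable $S$ let
\[
F_t(x,y,z,S):=\sup\big\{\mu_t(x,b)\cdot z-c_t(x,b)-k_t(x,b)y:a_t(x,b)=S\big\}.
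\]
Their contracts pay the terminal value of the solution to
\begin{equation}\label{eq:psi}
\dd Y_t=-\psi_t(Y_t,Z_t,\Gamma_t,\widehat\sigma_t^2)\dd t+Z_t\cdot\dd X_t,\qquad Y_0=y_0,
\end{equation}
where $\psi$ is Borel, uniformly Lipschitz in $y$, and satisfies
\begin{equation}\label{eq:psicond}
\inf_S\big\{\psi_t(x,y,z,\gamma,S)-F_t(x,y,z,S)\big\}=0,\qquad\min_\gamma\psi_t(x,y,z,\gamma,S)=F_t(x,y,z,S).
\end{equation}
The pair $(Z,\Gamma)$ is admissible under two conditions. First, $\sup_t|Y_t|$, $(\int_0^T|\widehat\sigma_tZ_t|^2\dd t)^{1/2}$ and $\int_0^T\psi_t(0,Z_t,\Gamma_t,\widehat\sigma_t^2)\dd t$ have moments of some order $p>1$ bounded over $\Mc$. Second, some response satisfies $\psi=F=\mu\cdot Z-c-kY$ a.e. Such responses are then the best responses, and the agent's value is $y_0$ \cite[Proposition 3.3]{CHPT}.

Let $\overline V^\psi_{\rm P}$ be the principal's value over these contracts. For continuous $\psi$, \cite[Theorem 3.7]{CHPT} gives $\overline V^\psi_{\rm P}=\VP(\L^{1+})$ if $\sup_\gamma\psi=\infty$. Under weak uniqueness and a regularity condition on the minimiser in \eqref{eq:psicond}, it gives this equality together with equality to the value obtained by dictating $\widehat\sigma^2$.

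\section{General optimal contracts}\label{sec:main}

\subsection{The principal's control problem}

For L\'evy measures $\nu$ and $\nu'$ with densities $p$ and $p'$ relative to $\nu+\nu'$, let $\hh(\nu,\nu'):=\int(\sqrt{p'}-\sqrt p)^2\dd(\nu+\nu')$. We have $|p'-p|\le(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,|\sqrt{p'}-\sqrt p|$ and $p'\le2(\sqrt{p'}-\sqrt p)^2+2p$. Hence, for $|f|\le1$,
\begin{equation}\label{eq:hell}
|\nu'-\nu|(|f|)\le2\hh(\nu,\nu')+\nu(f^2),\qquad\nu'(f^2)\le2\hh(\nu,\nu')+2\nu(f^2).
\end{equation}
Fix $(t,x)$ and two actions $b,b'$, and use primes for the coefficients at $b'$. If $\hh(\nu,\nu')<\infty$, then by \eqref{eq:hell} we may define $\delta(b,b'):=\mu'-\mu-(\nu'-\nu)(\chi)$.

\begin{definition}
We write $b\sim b'$ at $(t,x)$ if $a=a'$, $\hh(\nu,\nu')<\infty$, and $\delta(b,b')$ lies in the range of $a$.
\end{definition}

This is an equivalence relation, since $\sqrt\hh$ satisfies the triangle inequality and $\delta$ is additive. It is the classical criterion for equivalence of the laws of two L\'evy processes \cite[Theorem 33.1]{Sato}, except that $\nu$ and $\nu'$ need not be equivalent measures.

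Let $y\in\R$ and $z\in\R^d$. Let $u:\R^d\setminus\{0\}\to[-\infty,\infty]$ be universally measurable, with $\nu(|u|\wedge u^2)<\infty$. The agent's \emph{gain} from replacing $b$ by $b'\sim b$ is
\begin{equation}\label{eq:gain}
g_t(x,y,z,u;b,b'):=z\cdot\delta(b,b')+(\nu'-\nu)(u^\flat)-\nu(u^\sharp)+\nu'(u^\sharp)-(c'-c)-(k'-k)y .
\end{equation}
All the terms are finite, except possibly $\nu'(u^\sharp)$.

Given $\M^\star=(\P^\star,\beta^\star)\in\Mc$, a star marks the coefficients evaluated along $\beta^\star$. These processes are defined on all of $\Omega$. A \emph{$\star$-null set} is a predictable set of zero $\dd t\otimes\P^\star$-measure.

\begin{definition}[Plans]\label{def:plan}
A \emph{plan} $(\M^\star,y_0,Z,u)$ consists of $\M^\star\in\Mc$, $y_0\in\R$, a predictable process $Z$ and a universally predictable function $u_t(x,e)$, with $\int_0^T(Z_t^\top a^\star_tZ_t+\nu^\star_t(|u_t|\wedge u_t^2))\dd t<\infty$, $\P^\star$-a.s. We require that the solution under $\P^\star$ of
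\begin{equation}\label{eq:Y}
Y=y_0+\int_0^\cdot(c^\star_s+k^\star_sY_s)\dd s+Z\bullet X^c+u*(\pi-\nu^\star)
\end{equation}
be of class $\mathrm{(D)}$. With $\eta$ a real-valued predictable version of $Y_-$, we also require that, outside a $\star$-null set,
\begin{equation}\label{eq:IC}\tag{IC}
g_t(X,\eta_t,Z_t,u_t;\beta^\star_t,b)\le0\quad\text{for all }b\sim\beta^\star_t .
\end{equation}
The plan \emph{respects the floor} $\ell\in\L^1$ if
\begin{equation}\label{eq:floor}
Y_\tau\ge v^\ell_\tau(X),\qquad\text{and}\qquad\eta_t+u_t(e)\ge v^\ell_t(X\oplus_te)\ \text{ for all }e\ne0 .
\end{equation}
It is \emph{$\L^{1+}$-bounded} if there is a non-anticipative u.s.a.\ process $w\ge0$, with $\sup_\Mc\E^\P[\sup_tw_t^p]<\infty$ for some $p>1$, such that
\begin{equation}\label{eq:dom}
|Y_\tau|\le w_\tau(X),\qquad\text{and}\qquad|\eta_t+u_t(e)|\le w_t(X\oplus_te)\ \text{ for all $e\ne0$ with }\Mc(t,X\oplus_te)\ne\emptyset .
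\end{equation}
In \eqref{eq:floor} and \eqref{eq:dom}, the first inequality holds $\P^\star$-a.s.\ for every $\F$-stopping time $\tau\le T$, and the second outside a $\star$-null set.
\end{definition}

A plan is thus a weak solution of the controlled system \eqref{eq:X}, \eqref{eq:Y}. Its control $(\beta^\star_t,Z_t,u_t)$ ranges over a set determined by $(t,X,Y_{t-})$. The values of $u_t$ on $\nu^\star_t$-null sets do not affect the dynamics, but they enter \eqref{eq:IC} as threats. The function $v^\ell$ does not depend on the contract. For instance, let $\ell=0$ and $c\ge0$, and suppose that a costless response exists from every $(t,x)$. Then $v^\ell=0$, and \eqref{eq:floor} reads $Y\ge0$ and $Y_-+u\ge0$. Condition \eqref{eq:dom} is only an integrability requirement, and holds whenever $Y$ and $u$ are bounded.

\medskip
Our only structural assumption says that an infinite Hellinger distance from the recommendation can be detected.

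\begin{assumption}\label{ass}
For every $\M^\star\in\Mc$ there are predictable sets $E_n\uparrow(0,T]\times\Omega$ and a Borel set $G_0$ with $\P^\star[G_0]=1$ such that, for all $\M\in\Mc$ and all $n$,
\[
\int_0^T\one_{E_n}(t)\,\hh(\nu^\star_t,\nu_t)\,\dd t<\infty,\quad\P\text{-a.s.\ on }G_0 .
\]
\end{assumption}

\subsection{Main results}

Given a plan, fix a $\star$-null set $\Nc$ outside which its pointwise conditions hold. For any response $\M$, put $g^\M_t:=g_t(X,\eta_t,Z_t,u_t;\beta^\star_t,\beta_t)$ if $(t,X)\notin\Nc$ and $\beta_t\sim\beta^\star_t$, and $g^\M_t:=-\infty$ otherwise. By \eqref{eq:IC}, $g^\M\le0$.

\begin{theorem}[Implementation]\label{thm:impl}
Let $\ell\in\L^1$.
\begin{itemize}
\item[$(i)$] Let $\xi\in\L^1$ with $\xi\ge\ell$, and let $\M^\star\in\Mc^\star(\xi)$. There is a plan $(\M^\star,y_0,Z,u)$ respecting the floor $\ell$ such that $y_0=\VA(\xi)$ and $Y_T=\xi$, $\P^\star$-a.s.
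\item[$(ii)$] Let Assumption \ref{ass} hold. Take a plan respecting the floor $\ell$, and a Borel version of $Y_T$. Every set of full $\P^\star$-measure contains a Borel set $G$ with $\P^\star[G]=1$ such that the forcing contract
\[
\xi^G:=Y_T\one_G+\ell\one_{G^c}
\]
belongs to $\L^1$, satisfies $\xi^G\ge\ell$, and
\begin{equation}\label{eq:verif}
\JA(\xi^G,\M)\le y_0+\E^\P\bigg[\one_G\int_0^T\Kc_tg^\M_t\dd t\bigg]\le y_0=\JA(\xi^G,\M^\star),\quad\M\in\Mc .
\end{equation}
\end{itemize}
\end{theorem}

We next extend the auxiliary problem of \cite{CH}. A \emph{prescription} is a predictable subset $\mathbf B$ of $(0,T]\times\Omega\times B$ whose sections $\mathbf B_t(x)$ are unions of equivalence classes. It restricts the agent to responses with $\beta_s\in\mathbf B_s(X)$ a.e. We ask that it remain feasible after a jump: every non-empty set $\Mc(t,x\oplus_te)$ with $e\ne0$ must contain such a response. Let $\VP^\circ$ be the principal's value when she chooses both a prescription and $\xi\in\L^{1+}$.

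\begin{theorem}[Reduction]\label{thm:value}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[$(i)$] Let $\ell\in\L^1$, let $\bar\ell\ge\ell$ be Borel and possibly infinite, and let $\Xi=\{\xi\in\L^1:\ell\le\xi\le\bar\ell\}$. Then
\[
\VP(\Xi)=\sup\big\{\JP(Y_T,\M^\star):\text{plans respecting $\ell$, with }y_0\ge R_{\rm A}\text{ and }Y_T\le\bar\ell,\ \P^\star\text{-a.s.}\big\}.
\]
\item[$(ii)$] If \eqref{eq:cost} holds, then
\[
\VP(\L^{1+})=\VP^\circ=\sup\big\{\JP(Y_T,\M^\star):\L^{1+}\text{-bounded plans with }y_0\ge R_{\rm A}\big\}.
\]
\end{itemize}
In both cases, an optimal contract exists if and only if an optimal plan does.
\end{theorem}

\begin{remark}
Suppose the payment on $G^c$ is lowered by a positive constant, as is permitted in $\L^{1+}$. By \eqref{eq:verif}, every best response then has $\P[G]=1$ and $g^\M=0$ a.e. If \eqref{eq:IC} is strict for $b\ne\beta^\star_t$, every best response therefore uses the recommended action. Note that $G$ is built from subsequences, and is not explicit in general.
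\end{remark}

\subsection{Proof of Theorems \ref{thm:impl} and \ref{thm:value}}

We use three lemmas, proved in the appendix. For $\xi\in\L^1$ and $\M\in\Mc$, let $Y^{\xi,\M}$ be the c\`adl\`ag version of $\E^\P[\Phi_t(\xi)|\Fc^\P_t]$. It is of class (D), and $\Kc Y^{\xi,\M}-\int_0^\cdot\Kc_sc_s\dd s$ is a martingale.

\begin{lemma}\label{lem:dp}
Let $\xi$ be Borel.
\begin{itemize}
\item[$(i)$] $v^\xi$ is non-anticipative and u.s.a. Given $m\ge1$ and a finite measure on $[0,T]\times\Omega$, there is a Borel family $(\Q_{t,x},\beta^{t,x})$, depending only on $(t,x_{\cdot\wedge t})$, with the following property. For a.e.\ $(t,x)$ such that $v^\xi_t(x)>-\infty$, it belongs to $\Mc(t,x)$ and $\E^{\Q_{t,x}}[\Phi_t(\xi)]\ge(v^\xi_t(x)-1/m)\wedge m$.
\item[$(ii)$] If $\xi\in\L^1$ and $\M\in\Mc$, then $Y^{\xi,\M}_\tau\le v^\xi_\tau(X)$ a.s.\ for every $\F^\P$-stopping time $\tau\le T$.
\item[$(iii)$] If moreover $\M\in\Mc^\star(\xi)$ and $\tau$ is an $\F$-stopping time, equality holds.
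\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:sec}
Let $\Ac\subset[0,T]\times\Omega$ be analytic and non-anticipative, let $\P$ be a law, and let $\varepsilon>0$. There is an $\F$-stopping time $\tau$ such that $(\tau,X)\in\Ac$ on $\{\tau<\infty\}$ and $\P[\tau<\infty]\ge\P[\mathrm{proj}_\Omega\Ac]-\varepsilon$. If $\Ac\subset(0,T]\times\Omega$ is universally predictable, $\tau$ can be taken predictable.
\end{lemma}

\begin{lemma}\label{lem:env}
$(i)$ Assume \eqref{eq:cost} and let $\xi\in\L^{1+}$. The process $w^\xi_t(x):=0\vee\sup_{\Mc(t,x)}\E^\P[|\xi|+\int_t^T|c_s|\dd s]$ is non-anticipative and u.s.a., and $\sup_\Mc\E^\P[\sup_t(w^\xi_t)^p]<\infty$ for some $p>1$.

$(ii)$ If $f\ge0$ is u.s.a.\ on $\Omega$ and $\sup_\Mc\E^\P[f^p]<\infty$ for some $p>1$, then $f\le W$ for some $W\in\L^{1+}$.
\end{lemma}

\subsubsection{From a contract to a plan}\label{sss:nec}

We prove Theorem \ref{thm:impl}$(i)$. Work under $\P^\star$. Put $Y:=Y^{\xi,\M^\star}$, $L:=\Kc^\star Y-\int_0^\cdot\Kc^\star_sc^\star_s\dd s$, let $\eta$ be a real-valued predictable version of $Y_-$, and define
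\begin{equation}\label{eq:u}
u_t(x,e):=v^\xi_t(x\oplus_te)-\eta_t(x).
\end{equation}
By Lemma \ref{lem:dp}$(iii)$, $Y_0=\VA(\xi)=:y_0$. The same lemma gives \eqref{eq:floor}, since $v^\xi\ge v^\ell$. The jumps of $X$ are exhausted by countably many $\F$-stopping times, so it also gives
\begin{equation}\label{eq:jumpY}
\Delta Y_t=u_t(\Delta X_t)\quad\text{whenever }\Delta X_t\ne0 .
\end{equation}
It remains to prove \eqref{eq:Y} and \eqref{eq:IC}.

We shall recognise responses through their martingale problem. For $\vartheta\in\R^d$, let
\[
\Psi_s(b):=\big(\ii\vartheta\cdot\mu_s-\tfrac12\vartheta^\top a_s\vartheta+\nu_s(\ee^{\ii\vartheta\cdot e}-1-\ii\vartheta\cdot\chi)\big)(X,b),\qquad
\dd M^\vartheta_s:=\dd\ee^{\ii\vartheta\cdot X_s}-\ee^{\ii\vartheta\cdot X_s}\Psi_s(\beta_s)\dd s .
\]
By \cite[Theorem II.2.42]{JS}, $X$ has the required characteristics if and only if every $M^\vartheta$ is a local martingale. Hence a pair $(\P,\beta)$ with $X=x$ on $[0,t]$ and $A^t_T<\infty$ a.s.\ belongs to $\Mc(t,x)$ if and only if
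\begin{equation}\label{eq:mom}
\E^\P[\Theta_T]=0,\quad\text{where }\Theta:=\int_t^\cdot H_s\dd M^\vartheta_s,\quad H_s:=\one_C\one_{(r,r']}(s)\one_{\{A^t_s\le n\}} .
\end{equation}
Here $\vartheta$ is rational, $n\in\N$, the times $r<r'$ are rational or equal to $T$, and $C$ ranges over a countable algebra generating $\Fc_r$. Each of these countably many processes $\Theta$ is bounded and defined pathwise.

\medskip
\emph{Step 1: representation.} Let $N$ be a bounded martingale with $N_0=0$ and $[N,X]=0$, and let $\tau$ be a stopping time. Then $[N,\Theta]=0$, so $\E^{\P^\star}[N_\tau\Theta_T]=0$. By \eqref{eq:mom}, $((1\pm\varepsilon N_\tau)\P^\star,\beta^\star)\in\Mc$ for small $\varepsilon$. Optimality of $\M^\star$ gives $\E^{\P^\star}[N_\tau L_\tau]=\E^{\P^\star}[N_\tau L_T]=0$. Thus $NL$ is a martingale, and $[N,L]$ is a local martingale. By localisation, the last assertion extends to locally bounded $N$.

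First write $L^c=(\Kc^\star Z)\bullet X^c+N$ with $N$ continuous and orthogonal to $X^c$ \cite[Theorem III.4.11]{JS}. Then $[N,L]=[N]$ is a local martingale, so $N=0$.

Next let $V:=\sum_{s\le\cdot}\mathrm{sgn}(\Delta L_s)\one_{\{|\Delta L_s|>\varepsilon,\,\Delta X_s=0\}}$, with compensator $V^p$, and take $N:=V-V^p$. Its jumps are bounded. As $X$ does not jump at predictable times, $[N,X]=0$. Since $[V^p,L]$ is a local martingale \cite[Proposition I.4.49]{JS}, so is the non-decreasing process $[V,L]$. It therefore vanishes, and $L$ jumps only when $X$ does.

By \eqref{eq:jumpY}, $\Delta L=\Kc^\star u(\Delta X)\one_{\{\Delta X\ne0\}}$. As $[L]^{1/2}$ is locally integrable, $u*(\pi-\nu^\star)$ is well defined and $(|u|\wedge u^2)*\nu^\star_T<\infty$ \cite[II.1.27 and II.1.33]{JS}. A purely discontinuous local martingale is determined by its jumps, and \eqref{eq:Y} follows.

\medskip
\emph{Step 2: selection of a profitable action.} Let $\hat u$ be real-valued, predictable, and equal to $u$ a.e.\ for $\dd t\otimes\P^\star\otimes\nu^\star$. We discard a $\star$-null set, so that $\hat u_t=u_t$, $\nu^\star_t$-a.e., and $\nu^\star_t(|u_t|\wedge u_t^2)<\infty$. Take the Lebesgue decomposition
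\[
\nu_t(x,b)=\rho\,\nu^\star_t+\nu^\perp,\qquad\nu^\perp=\one_O\,\nu_t(x,b),\qquad\nu^\star_t(O)=0,
\]
with $\rho$ and $\one_O$ predictable functions of $(t,x,b,e)$; see \cite[V.58]{DM}. Then $\hh(\nu^\star_t,\nu_t(b))=\nu^\star_t((\sqrt\rho-1)^2)+\nu^\perp(1)$. So the set $\{b\sim\beta^\star_t(x)\}$ is Borel, and $\nu^\perp$ is finite on it. On this set define
\begin{gather*}
\phi^m:=\big(\hat u(\rho-1)\big)\wedge m,\qquad u^m_t(e):=\big(v^\xi_t(X\oplus_te)-1/m\big)\wedge m-\eta_t,\\
g^m_t(b):=Z_t\cdot\delta(\beta^\star_t,b)+\nu^\star_t(\phi^m)+\nu^\perp(u^m_t)-(c_t(b)-c^\star_t)-(k_t(b)-k^\star_t)\eta_t .
\end{gather*}
The positive parts of $\phi^m$ and $u^m$ are integrable, and $g^m$ is u.s.a.\ \cite[Proposition 7.48]{BS}. If the gain \eqref{eq:gain} from $b$ is positive, their negative parts are integrable too, and $g^m_t(b)$ increases to that gain. It therefore suffices to show, for each $m$, that the analytic and universally predictable set $\{(t,x):g^m_t(b)>0\text{ for some }b\sim\beta^\star_t\}$ is $\dd t\otimes\P^\star$-negligible.

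Suppose not. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} and a modification on a null set give a predictable set $E$ of positive measure and a predictable process $b$, with $b_t\sim\beta^\star_t$ and $g^m_t(b_t)>0$ on $E$. Off $E$, set $b=\beta^\star$, $\rho=1$ and $O=\emptyset$, so that $g^m=0$ there. From now on $\delta,\rho,\nu^\perp,O,\phi^m,g^m$ are evaluated along $b$. Shrinking $E$, we may assume that the following are bounded on $E$: $\delta$, $a^{\star\dagger}\delta$, $\hh(\nu^\star,\nu(b))$, $Z$, $\eta$, $c(b)$, $\nu^\star(|\phi^m|)$, $\nu^\perp(|u^m|)$, and the integrand of $A^0$ at $b$.

\medskip
\emph{Step 3: a density process.} Since $|\rho-1|\wedge|\rho-1|^2\le6(\sqrt\rho-1)^2$, we may define
\[
N:=(a^{\star\dagger}\delta)\bullet X^c+(\rho-1)*(\pi-\nu^\star),\qquad D:=\Ec(N)\exp\Big(-\int_0^\cdot\nu^\perp_s(1)\dd s\Big)\ge0 .
\]
Let $\Kc^b$ be the discount factor along $b$, and $S:=\Kc^bY-\int_0^\cdot\Kc^b_sc_s(b_s)\dd s$. By \eqref{eq:Y},
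\[
[N,S]=\int_0^\cdot\Kc^b_sZ_s\cdot\delta_s\dd s+\big(\Kc^b\hat u(\rho-1)\big)*\pi .
\]
Integrate $DS$ by parts, use $\hat u(\rho-1)\ge\phi^m$, and compensate $\phi^m*\pi$. For a local martingale $N'$ with $N'_0=0$, we get
\begin{equation}\label{eq:DS}
D_tS_t+\int_0^tD_s\,\nu^\perp_s\big(S_{s-}+\Kc^b_su^m_s\big)\dd s\ \ge\ y_0+N'_t+\int_0^tD_s\Kc^b_sg^m_s\dd s .
\end{equation}
Choose a stopping time $\tau\le T$ which reduces $\Ec(N)$ and $N'$, bounds the variation of the two Lebesgue integrals, and is so large that $E\cap(0,\tau]$ has positive measure. Replace $E$ by a predictable version of $E\cap(0,\tau]$. Nothing changes up to $\tau$. Now $D_T=D_\tau$, the process $D$ is of class (D), and $D+\int_0^\cdot D_s\nu^\perp_s(1)\dd s$ is a martingale. Moreover,
\begin{equation}\label{eq:pos}
\E^{\P^\star}\bigg[\int_0^TD_s\Kc^b_sg^m_s\dd s\bigg]>0 .
\end{equation}
Otherwise $\Ec(N)_-\one_E=0$ a.e. This would give $\Ec(N)=1+\Ec(N)_-\bullet N=1$, and $E$ would be negligible.

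\medskip
\emph{Step 4: the deviation.} Take $(\Q_{t,x},\beta^{t,x})$ from Lemma \ref{lem:dp}$(i)$, for the image of $\dd t\otimes\P^\star\otimes\nu^\perp$ under $(t,x,e)\mapsto(t,x\oplus_te)$. For this measure $v^\xi>-\infty$ a.e., because $u^m$ is $\nu^\perp$-integrable. By Step 3, the formula
\begin{equation}\label{eq:P}
\E^\P[f]:=\E^{\P^\star}\bigg[D_Tf+\int_0^TD_t\int\E^{\Q_{t,X\oplus_te}}[f]\,\nu^\perp_t(\dd e)\,\dd t\bigg]
\end{equation}
defines a probability. Let $\theta$ be the first time $t$ with $\Delta X_t\in O_t$, and $\theta:=\infty$ if there is no first such time. This is an $\F$-stopping time. Let $\beta$ equal $b$ on $(0,\theta]$ and $\beta^{\theta,X}$ afterwards. In \eqref{eq:P}, we have $\theta=\infty$ under $\P^\star$, and $\theta=t$ under $\Q_{t,X\oplus_te}$.

We check that $\M:=(\P,\beta)\in\Mc$. The bounds on $E$ give $A^0_T<\infty$, $\P$-a.s. With $j(e):=\ee^{\ii\vartheta\cdot e}-1$, the definition of $\delta$ gives
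\[
\Psi(b)-\Psi(\beta^\star)=\ii\vartheta\cdot\delta+\nu^\star\big(j(\rho-1)\big)+\nu^\perp(j).
\]
For $\Theta$ as in \eqref{eq:mom}, the $\P^\star$-compensator of $[N,\Theta]$ has density $H\ee^{\ii\vartheta\cdot X_-}(\ii\vartheta\cdot\delta+\nu^\star(j(\rho-1)))$. Integration by parts then shows that
\[
D\Theta+\int_0^\cdot D_t\,\nu^\perp_t\big(\Theta_{t-}+H_t\ee^{\ii\vartheta\cdot X_{t-}}j\big)\dd t
\]
is a $\P^\star$-local martingale. It is of class (D), hence a martingale. Under $\Q_{t,X\oplus_te}$, $\Theta$ is a bounded martingale on $[t,T]$ started from $\Theta_{t-}+H_t\ee^{\ii\vartheta\cdot X_{t-}}j(e)$. So \eqref{eq:P} gives $\E^\P[\Theta_T]=0$, as required.

In particular $\Phi_0(\xi)$ is $\P$-integrable, so $D_TS_T$ is $\P^\star$-integrable. Since $S_T-S_\tau=(\Kc^b_\tau/\Kc^\star_\tau)(L_T-L_\tau)$, we have $\E^{\P^\star}[D_TS_T]=\E^{\P^\star}[D_\tau S_\tau]$. Also, $\E^{\Q_{t,X\oplus_te}}[\Phi_0(\xi)]\ge S_{t-}+\Kc^b_tu^m_t(e)$. Together, \eqref{eq:DS}, \eqref{eq:pos} and \eqref{eq:P} yield $\JA(\xi,\M)>y_0$. This contradiction proves \eqref{eq:IC}.\qed

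\subsubsection{From a plan to a contract}

We prove Theorem \ref{thm:impl}$(ii)$. An \emph{audit} is a Borel set of full $\P^\star$-measure. A statement \emph{holds on an audit} if there is a single audit $G$ such that, for every $\M\in\Mc$, it holds $\P$-a.s.\ on $G$. Countably many such statements hold together on an audit. Any property of the path which holds $\P^\star$-a.s.\ holds on an audit. We shall use two further facts.
\begin{itemize}
\item[(A)] Let $R^j$ and $R$ be processes defined pathwise, with $R^j\to R$ uniformly in $\P^\star$-probability. A subsequence converges uniformly at every point of an audit. On this audit, $R$ therefore agrees a.s.\ with any limit of $R^j$ in $\P$-probability.
\item[(B)] Let $\M\in\Mc$, and let $f^j$ be predictable $[0,1]$-valued functions, each vanishing near $e=0$. The event where $\sup_jf^j*\pi_T<\infty$ and $f^j*\nu_T\to\infty$ is $\P$-null. In particular, for any predictable $[0,1]$-valued $f$, we have $f*\nu_T<\infty$ a.s.\ on $\{f*\pi_T<\infty\}$.
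\end{itemize}
For (B), note that $\exp((1-\ee^{-f^j})*\nu-f^j*\pi)$ is a local martingale and that $1-\ee^{-f^j}\ge f^j/2$. Hence $\E^\P[\exp(\frac12f^j*\nu_T-f^j*\pi_T)]\le1$, and Fatou's lemma applies.

Under a given response, we tacitly replace universally predictable integrands by predictable ones, equal to them $\dd t\otimes\P\otimes(\nu+\nu^\star)$-a.e. Almost surely, this does not change their values at the jumps of $X$. The integrals $H\bullet X^c$ and $f*(\pi-\nu)$ are defined by localisation on the events where $\int_0^TH^\top aH\,\dd t$ and $(|f|\wedge f^2)*\nu_T$ are finite. If these quantities tend to zero on an event, the integrals tend to zero uniformly in probability on that event.

Enlarge $\Nc$ so that, off $\Nc$, $u$ agrees $\nu^\star$-a.e.\ with a predictable function and $\nu^\star(|u|\wedge u^2)<\infty$. This only lowers $g^\M$. Replace the sets of Assumption \ref{ass} by
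\[
E_n\cap\Nc^c\cap\big\{|\mu^\star|+|Z|+\nu^\star(1\wedge|e|^2)+\nu^\star(|u|\wedge u^2)\le n\big\},
\]
so that $E_n\uparrow\Nc^c$. Write $\delta_t:=\delta(\beta^\star_t,\beta_t)$.

\begin{lemma}\label{lem:audit}
Let $H$ be bounded and predictable. Let $f$ be universally predictable, with $\nu^\star(|f|\wedge f^2)$ bounded. Assume that both vanish off some $E_n$, and fix a version $I$ of the $\P^\star$-local martingale $H\bullet X^c+f*(\pi-\nu^\star)$. Then, on an audit,
\begin{equation}\label{eq:audit}
I=H\bullet X^c+f^\flat*(\pi-\nu)+f^\sharp*\pi+\int_0^\cdot\big(H\cdot\delta+(\nu-\nu^\star)(f^\flat)-\nu^\star(f^\sharp)\big)_s\dd s,
\end{equation}
where the right-hand side is computed under $\P$.
\end{lemma}

\begin{proof}
We first claim that for every bounded predictable $H$ there is a process $R(H)$, defined pathwise, which equals $H\bullet X$ on an audit. The integrands with this property form a vector space containing the elementary ones. By (A) and dominated convergence for stochastic integrals, this space is closed under bounded pointwise limits. The monotone class theorem proves the claim.

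On an audit contained in $G_0$, $f^\sharp*\pi$ is a finite sum of finite terms. There, with $\one_j:=\one_{\{|e|>1/j\}}$, define pathwise
\[
R^j:=R(H)-\int_0^\cdot H_s\cdot\mu^\star_s\dd s-\big(H\cdot(e-\chi)\big)*\pi+\big((f-H\cdot\chi)\one_j\big)*\pi-\big((f-H\cdot\chi)\one_j\big)*\nu^\star .
\]
By \eqref{eq:X}, on an audit,
\begin{align*}
R^j={}&H\bullet X^c+\big(f^\flat\one_j+H\cdot\chi(1-\one_j)\big)*(\pi-\nu)+(f^\sharp\one_j)*\pi\\
&+\int_0^\cdot\Big(H\cdot(\mu-\mu^\star)+(\nu-\nu^\star)\big((f^\flat-H\cdot\chi)\one_j\big)-\nu^\star(f^\sharp\one_j)\Big)_s\dd s .
\end{align*}
By Assumption \ref{ass} and \eqref{eq:hell}, both $(f^\flat)^2*\nu_T$ and $\int_0^T|\nu_s-\nu^\star_s|(|f^\flat_s|+|H_s\cdot\chi|)\dd s$ are a.s.\ finite on $G_0$. By dominated convergence, $R^j$ tends to the right-hand side of \eqref{eq:audit}, uniformly in $\P$-probability on the audit. For $\M=\M^\star$ this limit is $I$, and (A) concludes.
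\end{proof}

\emph{Step 1: on an audit, $\beta_t\sim\beta^\star_t$ for a.e.\ $t$.} On an audit, the set $\{t:(t,X)\in\Nc\}$ is Lebesgue-null and contains no jump time. By Assumption \ref{ass}, we may add that $\hh(\nu^\star_t,\nu_t)<\infty$ for a.e.\ $t$. Applying (A) to the discrete sums which approximate $[X]$ gives $a_t=a^\star_t$ for a.e.\ $t$. Now use Lemma \ref{lem:audit} with $f=0$ and $H$ a column of $\one_{E_n}(\mathrm{Id}-a^\star a^{\star\dagger})$. We may take $I=0$, and $H\bullet X^c=0$ on the event where $a=a^\star$ a.e. Hence $\int_0^\cdot H_s\cdot\delta_s\dd s=0$. So $\delta_t$ lies in the range of $a^\star_t$ for a.e.\ $t$.

\medskip
\emph{Step 2: dynamics under a deviation.} Fix a version of $Y$. We claim that, on an audit,
\begin{gather}
\Lambda_T<\infty,\quad\text{where }\Lambda:=\int_0^\cdot\big(Z^\top aZ+\nu(|u|\wedge u^2)+|g^\M|+|\eta|\big)_s\dd s,\label{eq:Lambda}\\
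Y=\widetilde Y:=y_0+\int_0^\cdot(c_s+k_s\eta_s+g^\M_s)\dd s+Z\bullet X^c+u*(\pi-\nu).\label{eq:tilde}
\end{gather}
We include in the audit that $Y$ is c\`adl\`ag with $Y_-=\eta$, and that $\int_0^T(|c^\star|+Z^\top a^\star Z)\dd t+u^2*\pi_T<\infty$. By Step 1 and (B), $\int_0^TZ^\top aZ\,\dd t+(1\wedge u^2)*\nu_T<\infty$ on the audit.

We next control the large negative values of $u$. Let $\underline Y:=Y^{\ell,\M}$. At a jump time outside $\Nc$, \eqref{eq:floor} and Lemma \ref{lem:dp}$(ii)$ give $\eta_t+u_t(\Delta X_t)\ge\underline Y_t$. So the $\F^\P$-predictable function $\varphi:=\one_{\Nc^c}(u^--1-|\eta|-|\underline Y_-|)^+$ satisfies
\[
\varphi*\pi\le\sum_{s\le\cdot}(|\Delta\underline Y_s|-1)^+ .
\]
The right-hand side is locally integrable, because $\underline Y$ is a special semimartingale. Hence $\varphi*\nu_T<\infty$ a.s. Off $\Nc$ we have $(u^\sharp)^-\le\varphi+\one_{\{|u|>1\}}(1+|\eta|+|\underline Y_-|)$. It follows that
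\[
r:=\nu\big((u^\sharp)^-\big)+|c|+|c^\star|+2\bar k|\eta|
\]
is integrable over $[0,T]$, a.s.\ on the audit.

Put $q:=Z\cdot\delta+(\nu-\nu^\star)(u^\flat)-\nu^\star(u^\sharp)$. For a.e.\ $t$, we have $g^\M=q+\nu(u^\sharp)-(c-c^\star)-(k-k^\star)\eta\le0$. Therefore
\begin{equation}\label{eq:q}
q+\nu\big((u^\sharp)^+\big)\le r .
\end{equation}
Apply Lemma \ref{lem:audit} to $(Z\one_{E_n},u\one_{E_n})$, with corresponding process $I^n$. On an audit,
\[
I^n=(Z\one_{E_n})\bullet X^c+(u^\flat\one_{E_n})*(\pi-\nu)+(u^\sharp\one_{E_n})*\pi+\int_0^\cdot\one_{E_n}q_s\dd s .
\]
By \eqref{eq:Y} and (A), a subsequence of $I^n$ converges to $Y-y_0-\int_0^\cdot(c^\star_s+k^\star_s\eta_s)\dd s$ on an audit. The first three terms on the right converge there in $\P$-probability. Hence $\int_0^T\one_{E_n}q_s\dd s$ has a finite limit along this subsequence. Since $q\le r$, monotone convergence shows that $q$ is integrable. By \eqref{eq:q}, so is $\nu((u^\sharp)^+)$. This proves \eqref{eq:Lambda}, and letting $n\to\infty$ gives \eqref{eq:tilde}.

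\medskip
\emph{Step 3: the floor between jumps.} The set $\Ac:=\{(t,x):t>0,\ \eta_t(x)<v^\ell_t(x\oplus_t0)\}$ is analytic and universally predictable. Under $\P^\star$, neither $X$ nor $Y$ jumps at a predictable time $\tau$. So $(\tau,X)\notin\Ac$ a.s., by \eqref{eq:floor}. By Lemma \ref{lem:sec}, some audit $G_1$ is disjoint from $\mathrm{proj}_\Omega\Ac$.

The analytic sets $\Ac$ and $\{(t,x\oplus_t0):t>0,\,x\in G_1\}$ are then disjoint. Lusin's separation theorem gives a Borel set which contains the first and misses the second. Its preimage $\widehat\Ac$ under $(t,x)\mapsto(t,x\oplus_t0)$ is predictable, contains $\Ac$, and misses $(0,T]\times G_1$.

We now fix an audit $G\subset G_1\cap\{Y_T\ge\ell\}$, inside the prescribed set of full measure, on which Steps 1 and 2 hold. This is possible because $v^\ell_T=\ell$.

\medskip
\emph{Step 4: verification.} Fix $\M\in\Mc$. Let $\Pi$ be the c\`adl\`ag martingale $\P[G|\Fc^\P_t]$, and $\tau_m:=\inf\{t:\Pi_t<1/m\}\wedge T$. Almost surely on $G$ we have $\Pi_T=1$, so $\inf_t\Pi_t>0$ and $\tau_m=T$ for large $m$. We use the following principle.
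\begin{itemize}
\item[(C)] If an $\F^\P$-predictable set $C$ misses $(0,T]\times G$, it misses $(0,\tau_m]$, both up to evanescence.
\end{itemize}
Indeed, the predictable projection of $\one_C\one_G$ is $\one_C\Pi_-$, and $\Pi_-\ge1/m$ on $(0,\tau_m]$.

The process $\Lambda$ is adapted and left-continuous, so (C) gives $\Lambda_{\tau_m}<\infty$ a.s. Thus $\widetilde Y$ is well defined on $[0,\tau_m]$, outside $G$ as well. Since $g^\M=-\infty$ on $\Nc$, the set $\Nc\cap(0,\tau_m]$ is $\dd t\otimes\P$-negligible. Being $\F^\P$-predictable, it a.s.\ contains no jump time. Applying (C) to $\{\widetilde Y_-\ne\eta\}\cap(0,\tau_m]$ and to $\widehat\Ac$, we obtain
\[
\widetilde Y_{t-}=\eta_t\ge v^\ell_t(X\oplus_t0),\quad0<t\le\tau_m .
\]
If $\Delta X_t=0$, this reads $\widetilde Y_t\ge v^\ell_t(X)$. If $\Delta X_t\ne0$, then $\widetilde Y_t=\eta_t+u_t(\Delta X_t)\ge v^\ell_t(X)$ by \eqref{eq:floor}, which also covers $t=0$. By Lemma \ref{lem:dp}$(ii)$ and right-continuity, $\widetilde Y\ge\underline Y$ on $[0,\tau_m]$.

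By \eqref{eq:tilde}, the process
\[
\Kc(\widetilde Y-\underline Y)-\int_0^\cdot\Kc_sg^\M_s\dd s,
\]
stopped at $\tau_m$, is therefore a non-negative local martingale. Its initial value $y_0-\underline Y_0$ is integrable, so it is a supermartingale. Fatou's lemma as $m\to\infty$ gives
\[
\E^\P\bigg[\one_G\Big(\Kc_T(Y_T-\ell)-\int_0^T\Kc_sg^\M_s\dd s\Big)\bigg]\le y_0-\JA(\ell,\M).
\]
Since $\xi^G=\ell+\one_G(Y_T-\ell)$, this proves both that $\xi^G$ is $\P$-integrable and the inequalities in \eqref{eq:verif}. Finally, under $\P^\star$ the process $\Kc^\star Y-\int_0^\cdot\Kc^\star_sc^\star_s\dd s$ is a local martingale of class (D). Hence $\JA(\xi^G,\M^\star)=y_0$.\qed

\subsubsection{Equality of the values}

Theorem \ref{thm:value}$(i)$ follows from Theorem \ref{thm:impl} by taking $G\subset\{Y_T\le\bar\ell\}$. We prove $(ii)$, and write $\overline V_{\rm P}$ for the supremum over plans. The trivial prescription gives $\VP(\L^{1+})\le\VP^\circ$.

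Take a prescription $\mathbf B$, a contract $\xi\in\L^{1+}$, and a best response in the restricted problem. The requirement $\beta\in\mathbf B$ a.e.\ is one more Borel condition on responses. It is preserved by conditioning, by pasting, and by absolutely continuous changes of law. The action $b$ used in Section \ref{sss:nec} satisfies it too, since $b\sim\beta^\star$. Hence Lemma \ref{lem:dp} and the proofs of \eqref{eq:Y} and \eqref{eq:IC} apply unchanged, with the restricted value function $v^{\xi,\mathbf B}$ in place of $v^\xi$. They give a plan with the same outcome, such that $Y_\tau=v^{\xi,\mathbf B}_\tau(X)$ and $\eta_t+u_t(e)=v^{\xi,\mathbf B}_t(X\oplus_te)$. Wherever a restricted response exists, $|v^{\xi,\mathbf B}|\le\ee^{\bar kT}w^\xi$. By Lemma \ref{lem:env}$(i)$ and the feasibility of $\mathbf B$, the plan is $\L^{1+}$-bounded. So $\VP^\circ\le\overline V_{\rm P}$.

Conversely, let a plan satisfy \eqref{eq:dom}. By Lemma \ref{lem:env}, there is $W\in\L^{1+}$ with $W\ge\sup_t(w_t+w^0_t)$. Put $\ell:=-\ee^{2\bar kT}W$. Under any response from $(t,x)$ we have $W\ge w_t(x)+w^0_t(x)$ a.s., so
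\[
\Phi_t(\ell)\le-\ee^{\bar kT}\big(w_t(x)+w^0_t(x)\big)+\ee^{\bar kT}\int_t^T|c_s|\dd s .
\]
Therefore $v^\ell\le-w$, and $v^\ell=-\infty$ where no response exists. So the plan respects the floor $\ell$. Theorem \ref{thm:impl}$(ii)$, with $G\subset\{|Y_T|\le W\}$, implements it by $\xi^G\in\L^{1+}$. Thus $\overline V_{\rm P}\le\VP(\L^{1+})$.

All these constructions preserve the response and, almost surely, the payment. They therefore preserve optimisers.\qed

\section{Specific models}\label{sec:cases}

\subsection{L\'evy measures satisfying the assumption}

For $\alpha\in[0,2)$ and a finite measure $\varsigma$ on the unit sphere, let $\nu^{\alpha,\varsigma}(f):=\int\!\int_0^1f(r\omega)r^{-1-\alpha}\dd r\,\varsigma(\dd\omega)$.

\begin{proposition}\label{prop:ass}
Whatever the coefficients $\mu$ and $a$, Assumption \ref{ass} holds in each of the following cases.
\begin{itemize}
\item[$(a)$] Every measure $\nu_t(x,b)$ is finite.
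\item[$(b)$] $\hh(\nu_t(x,b),\nu_t(x,b'))\le C_t(x)$ for all $b,b'$, where $C$ is a finite predictable process.
\item[$(c)$] There are predictable $\alpha_t(x,b)$ and $\varsigma_t(x,b)$, and a constant $C$, such that $0<\varsigma(1)\le C$ and $\hh(\nu,\nu^{\alpha,\varsigma})\le C$ for all $(t,x,b)$.
\end{itemize}
\end{proposition}

Case $(c)$ includes the tempered stable densities $C_\pm\ee^{-M_\pm|e|}|e|^{-1-\alpha}$ on $\{\pm e>0\}$, when the agent controls $(\alpha,C_\pm,M_\pm)$ in a compact subset of $[0,2)\times(0,\infty)^4$.

\begin{proof}
For $(a)$, take $E_n:=\{\nu^\star(1)\le n\}$ and $G_0:=\bigcap_n\{\one_{E_n}*\pi_T<\infty\}$. Then use (B) and $\hh(\nu^\star,\nu)\le\nu^\star(1)+\nu(1)$. For $(b)$, take $E_n:=\{C\le n\}$ and $G_0:=\Omega$.

For $(c)$, let $m_j(\alpha):=\int_{1/j}^1r^{-1-\alpha}\dd r\ge\log j$, for $j\ge3$. This is increasing in $\alpha$, and $m_j(\alpha)/m_j(\alpha')\to0$ if $\alpha<\alpha'$. Let $\phi$ range over a countable measure-determining family of $[0,1]$-valued Borel functions on the sphere, containing $1$. Put
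\[
f^j_t(e):=\phi(e/|e|)\,\one_{\{1/j<|e|\le1\}}\big/m_j(\alpha^\star_t).
\]
Under any response, the triangle inequality in $L^2$ gives
\[
\Big|\sqrt{\nu_t(f^j_t)}-\sqrt{\varsigma_t(\phi)\,m_j(\alpha_t)/m_j(\alpha^\star_t)}\,\Big|\le\sqrt{C/\log j}.
\]
Let $\Omega_0$ be the event that $\alpha_t\le\alpha^\star_t$ for a.e.\ $t$. On $\Omega_0$, bounded convergence gives $f^j*\nu\to\int_0^\cdot\varsigma_s(\phi)\one_{\{\alpha_s=\alpha^\star_s\}}\dd s$ uniformly, and $(f^j)^2*\nu_T\to0$. So $f^j*\pi$ has the same limit in probability on $\Omega_0$. Applied to $\M^\star$, this gives a subsequence and a Borel set $G_0$ of full $\P^\star$-measure on which $f^j*\pi\to\int_0^\cdot\varsigma^\star_s(\phi)\dd s$ for all $\phi$.

Now take any response. Off $\Omega_0$, Fatou's lemma gives $f^j*\nu_T\to\infty$ for $\phi=1$. So $G_0\subset\Omega_0$ a.s., by (B). Comparing limits on $G_0$, we find $\varsigma_t\one_{\{\alpha_t=\alpha^\star_t\}}=\varsigma^\star_t\ne0$ for a.e.\ $t$. Hence $(\alpha,\varsigma)=(\alpha^\star,\varsigma^\star)$ and $\hh(\nu^\star,\nu)\le4C$ a.e.
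\end{proof}

\subsection{The diffusion case}

In the model of Section \ref{ss:prev}, $b\sim b'$ means $a(b)=a(b')$. Condition \eqref{eq:IC} then says that $\beta^\star$ attains the supremum defining $F$. In the next statement only, we follow \cite{CHPT} and use the pathwise integral of \cite{Nutz12}, which relies on the continuum hypothesis. Accordingly, $Z$, $\Gamma$ and $Y$ in \eqref{eq:psi} refer to the universal completion of $\F$.

\begin{corollary}\label{cor:psi}
Consider the model of Section \ref{ss:prev}. Let $\psi$ be Borel, uniformly Lipschitz in $y$, and satisfy \eqref{eq:psicond} with a Borel minimiser $\gamma^\star$. Then $\overline V^\psi_{\rm P}=\VP(\L^{1+})$, and this is also the value obtained by dictating $\widehat\sigma^2$.
\end{corollary}

The conclusions of \cite[Theorem 3.7]{CHPT} thus hold without continuity of $\psi$, without $\sup_\gamma\psi=\infty$, without their Condition 3.5, and without weak uniqueness.

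\begin{proof}
Dictating $\widehat\sigma^2=\Sigma$ is a prescription, if we lift the restriction on paths which have jumped. The resulting value is at most $\VP^\circ$. It is at least $\VP(\L^{1+})$, since a best response $\M^\star$ remains one when $\Sigma=a^\star$. Also, $\overline V^\psi_{\rm P}\le\VP(\L^{1+})$ by \cite[Proposition 3.3]{CHPT}. By Theorem \ref{thm:value}$(ii)$, it remains to write an $\L^{1+}$-bounded plan in the form \eqref{eq:psi}.

With $F^0:=F(0,0,\widehat\sigma^2)$, we have $|F(y,z,\widehat\sigma^2)|\le|F^0|+C(|y|+|\widehat\sigma z|)$. Given a response and $m\in\N$, select $\beta'$ with $a(\beta')=\widehat\sigma^2$ and $|c(\beta')|\ge(|F^0|\wedge m)-1$. A Girsanov transformation with kernel bounded by $2\sup|\lambda|$ turns $\beta'$ into a response. By \eqref{eq:cost} and H\"older's inequality, $\int_0^T|F^0_t|\dd t$ has a $p$-th moment bounded over $\Mc$, for some $p>1$. Decrease $p$ so that $\sup_tw_t$ has one too.

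Let $\tau_n:=\inf\{t:\int_0^t|\widehat\sigma_sZ_s|^2\dd s>n\}\wedge T$. On $\bigcup_n[0,\tau_n]$, solve $\dd Y'=-F(Y',Z,\widehat\sigma^2)\dd t+Z\cdot\dd X$ with $Y'_0=y_0$. Let $\theta:=\inf\{t:|Y'_t|>1+\sup_{s\le t}w_s\}$. It\^o's formula for $|Y'|^2$ and the Burkholder--Davis--Gundy inequality give, as in \cite[Lemma 3.1]{BDHPS},
\[
\E^\P\bigg[\Big(\int_0^{\tau_n\wedge\theta}|\widehat\sigma_tZ_t|^2\dd t\Big)^{p/2}\bigg]\le C\,\E^\P\bigg[\big(1+\sup_tw_t\big)^p+\Big(\int_0^T|F^0_t|\dd t\Big)^p\bigg],
\]
with $C$ independent of $n$ and $\P$. So $Z':=Z\one_{[0,\lim_n\tau_n\wedge\theta]}$ has the required moment. Solve the same equation on $[0,T]$ with $Z'$, and call the solution $Y'$ again. By Gronwall's lemma, $\sup_t|Y'_t|$ has the required moment.

Put $\Gamma:=\gamma^\star(Y',Z',\widehat\sigma^2)$. Then $\psi=F$ along $Y'$, so $Y'$ solves \eqref{eq:psi}. Moreover, $|\psi(0,Z',\Gamma,\widehat\sigma^2)|\le|F(Y',Z',\widehat\sigma^2)|+C|Y'|$. Under $\P^\star$, \eqref{eq:IC} and \eqref{eq:dom} give $Y'=Y$, $Z'=Z$ and $F=\mu^\star\cdot Z-c^\star-k^\star Y$. Hence $(Z',\Gamma)$ is admissible, with best response $\M^\star$.
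\end{proof}

\section{Examples and counter-examples}\label{sec:ex}

In this section $d=1$ and $a=k=0$.

\subsection{A drift outside the range of the volatility}

This is a first-order version of the example in \cite[Section 4.3]{CH}. Let $B=[0,1]$, $\mu(b)=b$, $\nu=0$, $c(b)=1-b^2$, and $\JP(\xi,\M)=-\E^\P[\xi+\int_0^T\beta_t^3\dd t]$. Each action is alone in its class, so \eqref{eq:IC} is void. Theorem \ref{thm:value} gives
\[
\VP(\L^{1+})=-R_{\rm A}-T\min_{b\in[0,1]}(1-b^2+b^3)=-R_{\rm A}-\tfrac{23}{27}T .
\]
For the contracts \eqref{eq:psi}, the first condition in \eqref{eq:psicond} forces $\psi=F=\max_b(zb-1+b^2)$. The maximisers lie in $\{0,1\}$, so $\overline V^\psi_{\rm P}=-R_{\rm A}-T$. These contracts are thus strictly suboptimal for every $\psi$.

\subsection{A continuum of jump sizes}

Let $B=\{\circ\}\cup[1,2]$ and $\mu=\nu(\chi)$, so that $X-x_0$ is the sum of its jumps. The action $\circ$ costs $1$, and $\nu(\circ)$ is Lebesgue measure on $[1,2]$. An action $b\in[1,2]$ is free, and $\nu(b)$ is the unit mass at $b$. All actions are equivalent. For $\circ$, \eqref{eq:IC} reads
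\[
u(b)-\int_1^2u(e)\dd e+1\le0,\quad b\in[1,2].
\]
Integrating in $b$ gives $1\le0$. By Theorem \ref{thm:impl}$(i)$, no best response to any contract uses $\circ$ on a set of positive measure.

Now restrict the free actions to a countable set $Q\subset[1,2]$. Then $\beta^\star\equiv\circ$, $Z=0$ and $u=-\one_Q$ form a bounded plan. So $\circ$ is implemented with an almost surely constant payment. The non-dominated problem therefore cannot be recovered from its dominated sub-models.

\subsection{Assumption \ref{ass} cannot be dropped}

We adapt a mixture construction familiar from lower bounds in hypothesis testing; see for instance \cite{Pan}. Let $B=\{\circ\}\cup\{0,1\}^\N$ and again $\mu=\nu(\chi)$. The action $\circ$ costs $1$, and $\nu(\circ)$ spreads a unit mass uniformly on each interval $(2^{-n},2^{1-n}]$, $n\ge1$. Divide the $n$-th interval into $4^n$ equal cells, and enumerate all the cells. An action $\omega\in\{0,1\}^\N$ is free and selects one half of each cell. The measure $\nu(\omega)$ equals $2\nu(\circ)$ on the selected halves, and vanishes on the others.

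We have $\hh(\nu(\circ),\nu(\omega))=\infty$, so $\circ$ is alone in its class. Hence $\beta^\star\equiv\circ$, $y_0=0$, $Z=0$ and $u=0$ form a plan, with $Y_t=t$. It respects the floor $0$.

Let $\P^\omega$ be the law of $X$ under the constant action $\omega$. Let $\Q$ be the mixture of these laws when the coordinates of $\omega$ are independent and fair. Describe each jump by its time, its cell, its relative position within its half, and a bit indicating the half. The first three data have the same law under $\P^\star$ and under every $\P^\omega$. Given these data, the bits are independent and fair under $\P^\star$. Under $\Q$ they have this same law, conditioned on agreement within each cell. The expected number of pairs of jumps sharing a cell is $\sum_n4^n(T4^{-n})^2/2<\infty$. So the conditioning event a.s.\ has positive conditional probability, and $\Q\ll\P^\star$.

A contract equal to $Y_T=T$, $\P^\star$-a.s., is therefore equal to $T$, $\P^\omega$-a.s., for almost every $\omega$. Such a deviation gives the agent $T$, whereas $\M^\star$ gives him $0$. No contract implements this plan, and the conclusion of Theorem \ref{thm:impl}$(ii)$ fails.

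\appendix
\section{Appendix}

The first proof follows the usual pattern of measurable dynamic programming; see \cite{ET,NN}.

\begin{proof}[Proof of Lemma \ref{lem:dp}]
$(i)$ Identify $B$ with a Borel subset of $[0,1]$. The predictable $\sigma$-field is countably generated. So there is a sequence $(\phi_i)$ of predictable $[0,1]$-valued processes which is dense among such processes in $L^1$ of any finite measure. For $\iota\in\N^\N$, let $\beta^\iota:=\limsup_j\phi_{\iota(j)}$ where this belongs to $B$, and a fixed action elsewhere. Under any $\P$, every control equals some $\beta^\iota$, $\dd t\otimes\P$-a.e.

By \eqref{eq:mom}, the set of $(t,x,\P,\iota)$ with $(\P,\beta^\iota)\in\Mc(t,x)$ is Borel. The payoff $\E^\P[\Phi_t(\xi)]$ is a Borel function on it. By \cite[Propositions 7.47 and 7.50]{BS}, $v^\xi$ is u.s.a., and there is a universally measurable selector with the stated bound. Evaluate it at $(t,x_{\cdot\wedge t})$, and modify it on a null set to make it Borel.

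$(ii)$ We may assume that $\tau$ is a stopping time of the right limit of $\F$. Let $(\P_x)$ be a regular conditional law of $\P$ given $\Fc_{\tau+}$. For a.e.\ $x$, the pair $(\tau,X_{\cdot\wedge\tau})$ is $\P_x$-a.s.\ equal to its value at $x$. By optional sampling, for a.e.\ $x$ the countably many conditions \eqref{eq:mom} hold under $\P_x$ with $t=\tau(x)$. So $(\P_x,\beta)\in\Mc(\tau(x),x)$, and its payoff is $Y^{\xi,\M}_\tau(x)$.

$(iii)$ By $(ii)$, $v^\xi_\tau(X)>-\infty$ a.s. Take the family in $(i)$ for the law of $(\tau,X)$. Put $\P':=\int\Q_{\tau(x),x}\P(\dd x)$, and let $\beta'$ equal $\beta$ on $(0,\tau]$ and $\beta^{\tau,X}$ afterwards. By Galmarino's test, $(\tau,X_{\cdot\wedge\tau})$ has the same law under $\P$ and $\P'$. In \eqref{eq:mom}, $\Theta_\tau$ thus keeps mean zero, while $\Theta_T-\Theta_\tau$ has mean zero under a.e.\ $\Q_{\tau(x),x}$. So $(\P',\beta')\in\Mc$. Optimality of $\M$ gives
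\[
\E^\P\Big[\Kc_\tau\Big(\big(v^\xi_\tau(X)-1/m\big)\wedge m-Y^{\xi,\M}_\tau\Big)\Big]\le0 .
\]
Monotone convergence and $(ii)$ give the equality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sec}]
The Jankov--von Neumann theorem gives a universally measurable $\theta$ on $\mathrm{proj}_\Omega\Ac$ with $(\theta,X)\in\Ac$. The law of $(\theta,X_{\cdot\wedge\theta})$ on this event is carried by $\Ac$, hence by a Borel subset $\Ac'$. The set $\{(t,x):(t,x_{\cdot\wedge t})\in\Ac'\}$ is $\F$-optional and contained in $\Ac$. It has the same projection as $\Ac$, up to a null set. Apply the optional section theorem \cite[IV.84]{DM} to it. In the predictable case, use $X\oplus_\theta0$ and the predictable section theorem \cite[IV.85]{DM}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:env}]
$(i)$ The process $w^\xi$ is the positive part of the value function for the data $(|\xi|,-|c|,0)$ in place of $(\xi,c,k)$. So Lemma \ref{lem:dp}$(i)$ applies to it. Choose $p'>1$ with $C:=\sup_\Mc\E^\P[(|\xi|+\int_0^T|c_s|\dd s)^{p'}]<\infty$. Fix a response, a number $r>0$, and an $\F$-stopping time $\tau$ with $w^\xi_\tau>r$ on $\{\tau<\infty\}$. On this event, paste at $\tau$ the nearly optimal responses, as in the proof of Lemma \ref{lem:dp}$(iii)$. Jensen's inequality and $m\to\infty$ give $r^{p'}\P[\tau<\infty]\le C$. By Lemma \ref{lem:sec}, $\P[\sup_tw^\xi_t>r]\le Cr^{-p'}$. Any $p\in(1,p')$ is then suitable.

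$(ii)$ We use the first reflection theorem \cite[Theorem 35.10]{Kec}, in the following form. Let $\mathfrak C$ be a class of subsets of a Polish space $\mathcal X$. Suppose that $\{y:\Ac_y\in\mathfrak C\}$ is co-analytic for every Polish $\mathcal Y$ and every analytic $\Ac\subset\mathcal Y\times\mathcal X$. Then each analytic member of $\mathfrak C$ is contained in a Borel member.

Let $\mathcal X:=\Omega\times\R_+$, $\zeta(\dd r):=pr^{p-1}\dd r$ and $C:=\sup_\Mc\E^\P[f^p]$. Let $\mathfrak C$ consist of the sets whose outer $\P\otimes\zeta$-measure is at most $C$ for all responses in $\Mc$. The laws of these responses form an analytic set, and $(y,\P)\mapsto(\P\otimes\zeta)(\Ac_y)$ is u.s.a.\ \cite[Proposition 7.48]{BS}. So the hypothesis holds. The analytic set $\{(x,r):r<f(x)\}$ belongs to $\mathfrak C$, and is thus contained in a Borel set $\Ac'\in\mathfrak C$. Take $W(x):=\zeta(\Ac'_x)^{1/p}$.
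\end{proof}

\end{document}
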